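# Which multiagent systems admit a kernel? Sharp conditions for Lipschitz mean field dynamics in maximum mean discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel mean embeddings yield mean field limits for discrete-time multiagent systems that are Lipschitz continuous in the maximum mean discrepancy, uniformly in the number of agents. The kernel is a free parameter of this approach, and we ask for which systems a suitable kernel exists. We consider pairwise interactions on the $d$-dimensional torus, assuming that the interaction function is regular near the origin and that none of its directional components has a nonzero period. If some kernel is suitable, then the interaction function lies in the Besov space $B^{1+d/2}_{2,1}$, and for $d\ge2$ the step size does not exceed an explicit threshold. Conversely, we construct a kernel for every interaction in this space and every step size strictly below the threshold. For interactions of class $C^r$ with $1\le r<1+d/2$ and step sizes below the threshold, we show that the worst-case critical Hölder exponent over all kernels is $2r/(d+2)$.

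## I. Introduction

Large multiagent systems (MAS) are often analyzed through the distribution of their agents. For deterministic discrete-time systems, Fiedler, Herty and Trimpe [1] established such mean field limits by embedding distributions into a reproducing kernel Hilbert space (RKHS). Their central hypothesis is that the transition functions are Lipschitz continuous in the maximum mean discrepancy (MMD) of some kernel, uniformly in the number of agents. This estimate also underlies their results on cost functionals and relaxed dynamic programming. The kernel is not part of the model, so if the hypothesis fails for one kernel, one may try another. *For which systems does some kernel work?*

We study this question for the pairwise interaction model

$$f_M(\vec x,u)_i=x_i+\frac{\tau}{M}\sum_{j=1}^M W(x_i-x_j)+u,\qquad i=1,\dots,M,\tag{1}$$

on the $d$-dimensional torus. Its mean field map is explicit, so the issue is the Lipschitz estimate. In the 1-Wasserstein distance, Dobrushin's coupling argument [2] gives this estimate for every Lipschitz $W$ and every step size $\tau$. For the MMD, the answer depends on the dimension.

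Our first main result (Section III-A) concerns interactions that satisfy a nondegeneracy condition and are regular near the origin. A kernel exists for small step sizes if and only if $W\in B^{1+d/2}_{2,1}$. For $d\ge2$, no kernel exists beyond an explicit step size $\tau_*$, even if $W$ is smooth, and this threshold is sharp. The necessary conditions cover every kernel allowed in [1, Theorem 3.1], without assuming continuity or translation invariance. Our second main result (Section III-B) determines the critical Hölder exponent for classes of less regular interactions. In Section IV we apply the characterization to a bounded confidence model.

Earlier work fixes the metric or the function space in advance. Han, Hu and Long [3] prove dimension-free convergence of particle systems for prescribed test function classes, including RKHSs. Push-forward representations of maps between Wasserstein spaces are studied in [4], [5]. Without interaction, MMD-Lipschitz continuity amounts to boundedness of a Koopman operator on the RKHS modulo constants. On Gaussian and related RKHSs, only affine maps have bounded Koopman operators [6], [7], and general boundedness criteria are given in [8]. Sobolev spaces of order $s>1+d/2$ are invariant under diffeomorphisms of the same regularity [9], and our sufficient condition is an endpoint version of this fact. It uses frequency envelopes [11] and Bony's decomposition [12]. Our necessary condition uses the classical idea that a nonlinear change of variables spreads the spectrum of an exponential, familiar from the theorems of Beurling–Helson and Leibenson [10]. We are not aware of a previous characterization of the interacting systems for which a kernel exists.

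## II. Preliminaries

*Torus.* Let $X=\mathbb R^d/2\pi\mathbb Z^d$, with distance $|x-y|$ and normalized Haar measure $\lambda$, also written $dx$. Let $\mathcal P(X)$ be the set of Borel probability measures and $\mu[\vec x]=\frac1M\sum_i\delta_{x_i}$. For $\xi\in\mathbb Z^d$, put $e_\xi(x)=e^{i\xi\cdot x}$ and $\widehat\sigma(\xi)=\int\bar e_\xi\,d\sigma$, where a function $h$ is identified with $h\lambda$. The first unit vector is $\mathbf e$. The letters $c,C$ denote positive constants that may change between occurrences.

*Function spaces.* Let $Z_0=\{0\}$ and $Z_j=\{\xi\in\mathbb Z^d:2^{j-1}\le|\xi|<2^j\}$ for $j\ge1$, and let $\Delta_j$ be the Fourier projection onto $Z_j$. The Sobolev space $H^s$ and the Besov space $B^s=B^s_{2,1}$ have the norms

$$\|h\|_{H^s}^2=\sum_j2^{2js}\|\Delta_jh\|_2^2,\qquad \|h\|_{B^s}=\sum_j2^{js}\|\Delta_jh\|_2 .$$

Since $\|\Delta_jh\|_\infty\le C2^{jd/2}\|\Delta_jh\|_2$, we have $B^{1+d/2}\subset C^1$. Both $E=C^1$ and $E=B^{1+d/2}$ are algebras containing $C^\infty$, and $F\circ h\in E$ for real $h\in E$ and $F\in C^\infty(\mathbb R)$. For the Besov space, this follows by localization from [12, Corollary 2.86, Theorem 2.87]. A function is *of class $E$ at $y$* if it agrees near $y$ with an element of $E$. If this holds at every $y$, the function belongs to $E$.

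*Kernels and MMD.* For a bounded measurable kernel $k$ with RKHS $H_k$, the kernel mean embedding is $\Pi_k(\mu)=\int k(\cdot,x)\,d\mu(x)$, and the MMD is $\gamma_k(\mu,\nu)=\|\Pi_k(\mu)-\Pi_k(\nu)\|_{H_k}$. The kernel is characteristic if $\Pi_k$ is injective.

A *weight* is an even summable function $w:\mathbb Z^d\to(0,\infty)$. It defines the continuous characteristic kernel $k_w(x,y)=\sum_\xi w(\xi)e_\xi(x-y)$. Up to an additive constant, every continuous translation-invariant characteristic kernel has this form [13]. We write $H_w$ and $\gamma_w$ for its RKHS and MMD. Then

$$\gamma_w(\mu,\nu)^2=\sum_{\xi\ne0}w(\xi)|\widehat\mu(\xi)-\widehat\nu(\xi)|^2,$$

and $H_w$ consists of the continuous functions for which the dual seminorm

$$|h|_w^2=\sum_{\xi\neq0}|\widehat h(\xi)|^2/w(\xi)$$

is finite. We also use this seminorm for complex and vector-valued functions. If

$$\sum_\xi|\xi|^2w(\xi)<\infty,\tag{2}$$

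then $H_w\subset C^1$, $\|\nabla h\|_\infty\le C|h|_w$, and $\gamma_w(\mu*\delta_u,\mu*\delta_{u'})\le C|u-u'|$.

*Systems.* In (1), $W:X\to\mathbb R^d$ is continuous, $\tau>0$, and $u$ ranges over a nonempty compact set $U\subset\mathbb R^d$. Define

$$T_\mu x=x+\tau(W*\mu)(x),\qquad f(\mu)=(T_\mu)_\#\mu .$$

The map $f$ is weakly continuous, and $\mu[f_M(\vec x,u)]=f(\mu[\vec x])*\delta_u$.

**Definition 2.1.** Let $\alpha\in(0,1]$. A bounded, Borel-measurable, characteristic kernel $k$ with $\Pi_k(\mathcal P(X))$ compact is *$\alpha$-admissible* if there is $L$ such that

$$\gamma_k\big(\mu[f_M(\vec x,u)],\mu[f_M(\vec x',u')]\big)\le L\big(\gamma_k(\mu[\vec x],\mu[\vec x'])+|u-u'|\big)^\alpha$$

for all $M$, $\vec x,\vec x'\in X^M$ and $u,u'\in U$. For $\alpha=1$ we call $k$ *admissible*.

Thus $k$ is admissible exactly when the hypotheses of [1, Theorem 3.1] hold for (1). The next two lemmas reduce admissibility to a linear problem.

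**Lemma 2.2.** If an $\alpha$-admissible kernel exists, then there is a weight $w$ with

$$\gamma_w(f(\mu),f(\nu))\le L\gamma_w(\mu,\nu)^\alpha\qquad\text{for all }\mu,\nu\in\mathcal P(X).\tag{3}$$

Conversely, if a weight satisfies (2) and (3), then $k_w$ is $\alpha$-admissible.

*Proof.* Let $k$ be $\alpha$-admissible. The compact set $\Pi_k(\mathcal P(X))$ spans a dense subspace of $H_k$, so $H_k$ is separable. Hence $x\mapsto k(\cdot,x)$ belongs to $L^2(X;H_k)$, on which translations act continuously. The kernel $\bar k(x,y)=\int k(x+z,y+z)\,dz$ is therefore continuous and translation invariant. It is characteristic, because

$$\gamma_{\bar k}(\mu,\nu)^2=\int\gamma_k(\mu*\delta_z,\nu*\delta_z)^2\,dz .$$

Since (1) commutes with translations, this identity and Jensen's inequality give (3) for $\bar k$ and pairs of empirical measures with the same $M$. Such pairs are weakly dense, so (3) holds in general.

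For the converse, continuity of $k_w$ gives compactness of $\Pi_{k_w}(\mathcal P(X))$, and (2) controls the dependence on $u$. ∎

For a trigonometric polynomial $h$ and $\mu\in\mathcal P(X)$, put

$$A_\mu h=h\circ T_\mu+K_\mu h,\qquad K_\mu h(y)=\tau\int\nabla h(T_\mu x)\cdot W(x-y)\,d\mu(x).$$

Then

$$\widehat{K_\mu h}(\xi)=\tau\widehat W(-\xi)\cdot\int(\nabla h\circ T_\mu)\,\bar e_\xi\,d\mu .\tag{4}$$

In particular, (2) implies

$$|K_\mu h|_w\le C\tau|W|_w|h|_w.\tag{5}$$

**Lemma 2.3.** The map $f$ is $L$-Lipschitz for $\gamma_w$ if and only if $|A_\mu h|_w\le L|h|_w$ for all $\mu\in\mathcal P(X)$ and all trigonometric polynomials $h$.

*Proof.* Along a segment $\mu_t=\mu+t\sigma$ in $\mathcal P(X)$, the chain rule gives

$$\frac{d}{dt}\int h\,df(\mu_t)=\int A_{\mu_t}h\,d\sigma .$$

Integrating in $t$ and taking the supremum over $|h|_w\le1$ proves sufficiency.

For necessity, first let $\mu\ge c\lambda$. Every real trigonometric polynomial $\sigma$ of mean zero is then a feasible direction, and duality gives the bound for real $h$. It extends to complex $h$ because $|h|_w^2=|\operatorname{Re}h|_w^2+|\operatorname{Im}h|_w^2$. For general $\mu$, apply this to $(1-\varepsilon)\mu+\varepsilon\lambda$ and use Fatou's lemma as $\varepsilon\to0$. ∎

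## III. Existence Results for Admissible Kernels

### A. Lipschitz continuity

The necessary conditions use the following assumption. Section IV-B shows that neither part can be omitted.

**Assumption 3.1.** 1) For every $\theta\in\mathbb R^d\setminus\{0\}$, the function $\theta\cdot W$ has no nonzero period in $X$; 2) $W$ is of class $B^{1+d/2}$ at the origin.

For $W\in C^1$, let $\mathcal J$ be the convex hull of the Jacobians $DW(x)$, $x\in X$. This compact set contains $\int DW\,dx=0$, and $\{DT_\mu(x):\mu\in\mathcal P(X)\}=I+\tau\mathcal J$ for every $x$. Define

$$\tau_*=\inf\{t>0: I+t\mathcal J\text{ contains a singular matrix}\}\in(0,\infty].$$

**Theorem 3.2.**

1) Under Assumption 3.1, if (1) has an admissible kernel, then $W\in B^{1+d/2}$. If moreover $d\ge2$, then $\tau\le\tau_*$.

2) If $W\in B^{1+d/2}$ and $\tau<\tau_*$, then (1) has a continuous translation-invariant admissible kernel.

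**Remark 3.3.** Under Assumption 3.1, Lemma 3.7 below also excludes $\tau=\tau_*$, unless the zero matrix is the only singular element of $I+\tau_*\mathcal J$. For $W\in B^{1+d/2}$, we leave open this borderline case and the case $d=1$, $\tau>\tau_*$.

Part 1) requires four lemmas. In all of them, Assumption 3.1 holds and $w$ is a weight for which $f$ is $L$-Lipschitz.

**Lemma 3.4.** The weight $w$ satisfies (2).

*Proof.* Fix $y\in X$, and put $v=\tau(W(y)-W(0))$ and $\mu_t=(1-t)\delta_0+t\delta_{-y}$. Then $f(\mu_t)=(1-t)\delta_{\tau W(0)+tv}+t\delta_{z_t}$ for some $z_t\in X$. Since $\gamma_w$ is bounded and $\gamma_w(\mu_t,\mu_0)\le Ct$, the triangle inequality gives

$$\sum_\xi w(\xi)|e^{it\xi\cdot v}-1|^2=\gamma_w(\delta_{tv},\delta_0)^2\le Ct^2 .$$

By Fatou's lemma, $\sum_\xi w(\xi)(\xi\cdot v)^2<\infty$. The vectors $v$ span $\mathbb R^d$, because no $\theta\cdot W$ with $\theta\neq0$ is constant. ∎

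Next, we transfer regularity from $H_w$ to $W$. The two terms of $A_\mu h$ can cancel, so we choose $\mu$ and $h$ such that the second one vanishes.

**Lemma 3.5.** Let $E=C^1$ or $E=B^{1+d/2}$. If $H_w\subset E$, then $W\in E$.

*Proof.* We first claim that if $\mu$ has finite support $F$ and $T_\mu y\notin T_\mu(F)$, then $W*\mu$ is of class $E$ at $y$. Put

$$q(z)=\prod_{x\in F}\sum_{l=1}^d\big(1-\cos(z_l-(T_\mu x)_l)\big),\qquad h_l(z)=q(z)\sin\big(z_l-(T_\mu y)_l\big).$$

The gradients of these trigonometric polynomials vanish on $T_\mu(F)$. By Lemma 2.3, the functions $q\circ T_\mu=A_\mu q$ and $h_l\circ T_\mu=A_\mu h_l$ lie in $H_w\subset E$. Since $q(T_\mu y)>0$, the function $\arcsin\big((h_l\circ T_\mu)/(q\circ T_\mu)\big)$ is of class $E$ at $y$. Near $y$, it is a local lift of $z\mapsto(T_\mu z)_l-(T_\mu y)_l$. This proves the claim.

Now fix $y\ne0$ and write $S=T_{\delta_0}$. We show that there is $b\in X$ with

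$$S(b)\notin\{S(0),\,S(b-y)\}.\tag{6}$$

Suppose not. Whenever $S(b)\ne S(0)$, induction gives $S(b-ny)=S(b)$ for all $n\ge0$. In the compact group $X$, the point $y$ lies in the closure of $\{-ny:n\ge0\}$, so $S(b\pm y)=S(b)$ for these $b$. It follows that $S(b+y)=S(b)$ for all $b$, since this is trivial when both values equal $S(0)$. The continuous function $\tau(W(\cdot+y)-W)$ thus takes values in the discrete set $-y+2\pi\mathbb Z^d$, so it is constant. Its mean is zero, which forces $y=0$, a contradiction.

Take $b$ as in (6). The claim with $\mu=\delta_0$ shows that $W$ is of class $E$ at $b$. Let $a=y-b$ and $\mu=(1-t)\delta_a+t\delta_0$. For $t=0$, the images of $y,a,0$ under $T_\mu$ are $a+S(b)$, $a+S(0)$ and $a+S(b-y)$. Hence $T_\mu y\notin\{T_\mu a,T_\mu0\}$ for small $t>0$. By the claim, $(1-t)W(\cdot-a)+tW$ is of class $E$ at $y$. So is $W(\cdot-a)$, and therefore so is $W$. The origin is covered by Assumption 3.1. ∎

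Lemmas 3.4 and 3.5 give $W\in C^1$. By the Riemann–Lebesgue lemma,

$$|\xi|\,|\widehat W(\xi)|\to0\qquad\text{as }|\xi|\to\infty.\tag{7}$$

The central step is that the weight cannot be adapted to individual frequencies of $W$.

**Lemma 3.6.** There is $C$ such that $w(\eta)\le Cw(\eta')$ for all nonzero $\eta,\eta'\in\mathbb Z^d$ with $\frac12\le|\eta'|/|\eta|\le2$.

*Proof. Step 1: Choice of densities.* We find real trigonometric polynomials $\rho_1,\dots,\rho_m$ of mean zero such that the maps $G_\eta=\tau\big(\eta\cdot(W*\rho_l)\big)_{l=1}^m$ satisfy

$$c|\eta||x-y|\le|G_\eta(x)-G_\eta(y)|\le C|\eta||x-y|\qquad(\eta\in\mathbb R^d,\ x,y\in X).\tag{8}$$

Let $\theta$ be a unit vector. Since $\theta\cdot W$ has no nonzero period, its spectrum generates the group $\mathbb Z^d$. So does a finite subset $\Xi$ of its nonzero frequencies. Include $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, $\xi\in\Xi$, among the $\rho_l$. For $\theta'$ near $\theta$,

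$$|G_{\theta'}(x)-G_{\theta'}(y)|^2\ge\tau^2\sum_{\xi\in\Xi}|\theta'\cdot\widehat W(\xi)|^2|e_\xi(x-y)-1|^2\ge c|x-y|^2 .$$

The last inequality holds because each coordinate vector is an integer combination of $\Xi$. A finite cover of the unit sphere gives the lower bound in (8). The upper bound follows from smoothness.

*Step 2: Spreading of frequencies.* Let $\chi$ be a smooth even probability density on $\mathbb R^m$ with $\check\chi(v)=\int e^{it\cdot v}\chi(t)\,dt\ge0$, for instance the convolution square of an even bump function. Choose its support so small that $\rho^t=1+\sum_lt_l\rho_l$ is positive for $t\in\operatorname{supp}\chi$. Write $\|\cdot\|_\chi$ for the norm of $L^2(\chi\,dt)$.

For nonzero $\eta,\xi\in\mathbb Z^d$, let $a_t(\eta,\xi)$ be the Fourier coefficient of $A_{\rho^t\lambda}e_\eta$ at $\xi$. By (4),

$$|a_t(\eta,\xi)|=\big|\mathcal I_t[1]+i\tau\,\eta\cdot\widehat W(-\xi)\,\mathcal I_t[\rho^t]\big|,\qquad \mathcal I_t[g]=\int g\,e_{\eta-\xi}\,e^{it\cdot G_\eta}\,dx .$$

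For real $g$ independent of $t$,

$$\|\mathcal I_t[g]\|_\chi^2=\iint g(x)g(y)\cos\big((\eta-\xi)\cdot(x-y)\big)\,\check\chi\big(G_\eta(x)-G_\eta(y)\big)\,dx\,dy .$$

Put $N=|\eta|$. The function $\check\chi$ is nonnegative and rapidly decreasing, with $\check\chi(0)=1$. Hence (8) gives

$$cN^{-d}\le\iint\check\chi\big(G_\eta(x)-G_\eta(y)\big)\,dx\,dy\le CN^{-d},$$

$$\iint|x-y|\,\check\chi\big(G_\eta(x)-G_\eta(y)\big)\,dx\,dy\le CN^{-d-1}.$$

Expanding $\rho^t$ yields $\|\mathcal I_t[\rho^t]\|_\chi\le CN^{-d/2}$. Using $\cos s\ge1-|s|$, we also get

$$\|\mathcal I_t[1]\|_\chi^2\ge cN^{-d}-C|\eta-\xi|N^{-d-1}.$$

By (7), $\eta\cdot\widehat W(-\xi)\to0$ as $N\to\infty$, uniformly in $|\xi|\ge N/2$. So there are $\delta\in(0,\frac12)$ and $N_0$ with

$$\|a_t(\eta,\xi)\|_\chi^2\ge c|\eta|^{-d}\qquad\text{if }|\eta|\ge N_0,\ |\xi-\eta|\le\delta|\eta|.\tag{9}$$

*Step 3: Rows and columns.* By Lemma 2.3, the matrix with entries $a_t(\eta,\xi)\sqrt{w(\eta)/w(\xi)}$ has operator norm at most $L$ on $\ell^2(\mathbb Z^d\setminus\{0\})$. Each row and each column thus has norm at most $L$, that is,

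$$\sum_{\xi\ne0}\frac{|a_t(\eta,\xi)|^2}{w(\xi)}\le\frac{L^2}{w(\eta)},\qquad \sum_{\xi\ne0}|a_t(\xi,\eta')|^2w(\xi)\le L^2w(\eta').$$

Let $N=|\eta|\ge2N_0$, let $Q$ be the set of lattice points within distance $\delta N/4$ of $\eta$, and let $\eta'\in Q$. For $\xi\in Q$, estimate (9) applies to both $(\eta,\xi)$ and $(\xi,\eta')$. Integrating against $\chi$ gives

$$\sum_{\xi\in Q}\frac1{w(\xi)}\le\frac{CN^d}{w(\eta)},\qquad\sum_{\xi\in Q}w(\xi)\le CN^dw(\eta').$$

By the Cauchy–Schwarz inequality, the product of the left sides is at least $|Q|^2\ge cN^{2d}$. Hence $w(\eta)\le Cw(\eta')$.

Any two sufficiently large frequencies as in the statement are connected by a bounded number of such steps, where for $d=1$ we also use that $w$ is even. The finitely many remaining pairs only affect the constant. ∎

In particular, $w$ decays at most polynomially. Since the averaging in Lemma 2.2 preserves smoothness, no $C^\infty$ kernel is admissible under Assumption 3.1.

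**Lemma 3.7.** Every nonzero matrix in $I+\tau\mathcal J$ is invertible.

*Proof.* Fix $\eta\in\mathbb Z^d\setminus\{0\}$ and $\kappa>0$. Let $\mu$ have a smooth density, so that $T=T_\mu$ is smooth, and put $O=\{x:|DT(x)^\top\eta|>\kappa\}$. We show that

$$|\det DT|\ge c\quad\text{on }O,\quad\text{with $c$ independent of }\mu.\tag{10}$$

Take a trigonometric polynomial $\phi$ and $\psi\in C_c^\infty(O)$, and set $h_n=\phi\,e_{n\eta}$ and $g_n=\psi\,(e_{n\eta}\circ T)$. Let $P_n$ be the Fourier projection onto the annulus

$$\kappa n/2\le|\xi|\le2n|\eta|(1+\tau\|DW\|_\infty).$$

For $\xi$ outside this annulus, $|nDT^\top\eta-\xi|\ge c(n+|\xi|)$ on $O$. Repeated integration by parts gives $\widehat g_n(\xi)=\mathcal O((n+|\xi|)^{-p})$ for every $p$, so $\|g_n-P_ng_n\|_2\to0$. Since $\|\nabla h_n\|_\infty=\mathcal O(n)$, Parseval's identity with (4) and (7) gives $\|P_nK_\mu h_n\|_2\to0$. Finally, Lemmas 2.3 and 3.6 give, for large $n$,

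$$\|P_nA_\mu h_n\|_2^2\le Cw(n\eta)\,L^2|h_n|_w^2\le C\|\phi\|_2^2,$$

with $C$ independent of $\mu$ and $\phi$. Consequently,

$$\Big|\int(\phi\circ T)\bar\psi\,dx\Big|=|\langle h_n\circ T,g_n\rangle_{L^2}|=|\langle P_nA_\mu h_n,g_n\rangle_{L^2}|+o(1)\le C\|\phi\|_2\|\psi\|_2+o(1).$$

Thus $\int_O|\phi\circ T|^2dx\le C\|\phi\|_2^2$. By approximation, $\lambda(O\cap T^{-1}Y)\le C\lambda(Y)$ for all compact $Y$. For a closed ball $V\subset O$, this gives

$$\lambda(V)\le C\lambda(TV)\le C\int_V|\det DT|\,dx .$$

Shrinking $V$ proves (10).

Now let $J=DT_\mu(0)\neq0$ for an arbitrary $\mu$. Choose $\eta\in\mathbb Z^d$ with $J^\top\eta\ne0$, and put $\kappa=|J^\top\eta|/2$. Since $DW$ is continuous, mollifications $\mu_\varepsilon$ of $\mu$ satisfy $DT_{\mu_\varepsilon}(0)\to J$. Then (10) yields $|\det J|\ge c$. ∎

*Proof (of Theorem 3.2, part 1).* Lemma 2.2 provides a weight $w$ to which Lemmas 3.4–3.7 apply. Put $w_j=\max_{Z_j}w$. Lemmas 3.4 and 3.6 give $\sum_j2^{j(d+2)}w_j<\infty$. For $h\in H_w$,

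$$\sum_{j\ge1}2^{j(1+d/2)}\|\Delta_jh\|_2\le\Big(\sum_{j\ge1}2^{j(d+2)}w_j\Big)^{1/2}|h|_w .$$

Hence $H_w\subset B^{1+d/2}$, and Lemma 3.5 gives $W\in B^{1+d/2}$.

Suppose that $d\ge2$ and $\tau>\tau_*$. There are $t\in(0,\tau)$ and $J_0\in\mathcal J$ such that $I+tJ_0$ is singular. This matrix lies in $I+\tau\mathcal J$, so it is zero by Lemma 3.7. Choose $\xi\ne0$ with $\widehat W(\xi)\ne0$. Convolving $DW$ with the probability density $1+\cos(\xi\cdot x)$ shows that

$$\operatorname{Re}\big(i\widehat W(\xi)e_\xi(x)\big)\,\xi^\top\in\mathcal J\qquad\text{for all }x\in X.$$

So $\mathcal J$ contains a matrix $J_1$ of rank one. By convexity, $I+tJ_0+(\tau-t)J_1=(\tau-t)J_1$ lies in $I+\tau\mathcal J$. It is nonzero and singular, contradicting Lemma 3.7. ∎

*Proof (of Theorem 3.2, part 2).* All constants in this proof are independent of $\mu$.

*Step 1: The kernel.* Put $a_j=2^{j(1+d/2)}\|\Delta_jW\|_2$ and define

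$$\beta_j=2^{-j/2}+\sum_l2^{-|j-l|/2}a_l,\qquad w(\xi)=2^{-j(d+2)}\beta_j\quad(\xi\in Z_j).$$

Then $\sum_j\beta_j<\infty$, $a_j\le\beta_j$, and $\beta_j\le2^{|j-l|/2}\beta_l$. So (2) holds, and $|W|_w^2\le\sum_ja_j^2/\beta_j\le\sum_ja_j<\infty$. By (5) and Lemmas 2.2 and 2.3, it remains to prove $|h\circ T_\mu|_w\le C|h|_w$.

Let $m_j=2^{jd/2}\beta_j^{-1/2}$ and $\|v\|_m^2=\sum_jm_j^2\|\Delta_jv\|_2^2$. Then

$$|h|_w\asymp\|\nabla h\|_m,\qquad\|v\|_{B^{d/2}}\le C\|v\|_m,\qquad m_j/m_l\le2^{(j-l)d/2+|j-l|/4}.\tag{11}$$

*Step 2: Products.* Write $gv=\sum_l(\Delta_{\le l}g\,\Delta_lv+\Delta_{<l}v\,\Delta_lg)$, where $\Delta_{\le l}$ and $\Delta_{<l}$ are the partial sums of the $\Delta_j$. The $l$-th term has spectrum in $|\xi|<2^{l+1}$. Hence

$$\|\Delta_j(gv)\|_2\le C\sum_{l\ge j-1}\Big(\|g\|_{B^{d/2}}\|\Delta_lv\|_2+\|\Delta_lg\|_2\sum_{i<l}2^{id/2}\|\Delta_iv\|_2\Big).$$

Young's inequality for sequences now gives

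$$\|gv\|_m\le C\|g\|_m\|v\|_m,\qquad\|gv\|_{H^p}\le C\|g\|_{B^{d/2}}\|v\|_{H^p}\quad(0\le p<d/2).\tag{12}$$

For the first estimate, bound the inner sum by $\|v\|_{B^{d/2}}$ and use (11). For the second, the case $p=0$ follows from $B^{d/2}\subset L^\infty$. For $p>0$, use that $2^{lp}$ times the second summand is at most $\|g\|_{B^{d/2}}\sum_{i<l}2^{(i-l)(d/2-p)}2^{ip}\|\Delta_iv\|_2$.

*Step 3: Composition.* Since $\tau<\tau_*$, we have $\det DT_\mu\ge c$. Thus $T=T_\mu$ is a covering map homotopic to the identity, hence a $C^1$ diffeomorphism. Composition with $T$ is uniformly bounded on $L^2$ and $H^1$, and by interpolation on $H^p$ for $0\le p\le1$.

Convolution with $\mu$ does not increase the modulus of Fourier coefficients, so $\|DT\|_{B^{d/2}}\le C\|DT\|_m\le C$. By $\nabla(v\circ T)=DT^\top(\nabla v\circ T)$ and (12), boundedness on $H^p$ implies boundedness on $H^{p+1}$ whenever $0\le p<d/2$. In particular, composition is uniformly bounded on $H^{(d+1)/2}$. Together with the $L^2$ bound, this gives

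$$\|\Delta_j((\Delta_lv)\circ T)\|_2\le C\min\{1,2^{(l-j)(d+1)/2}\}\|\Delta_lv\|_2 .$$

By (11), $m_j\|\Delta_j((\Delta_lv)\circ T)\|_2\le C2^{-|j-l|/4}m_l\|\Delta_lv\|_2$. Young's inequality yields $\|v\circ T\|_m\le C\|v\|_m$. Finally, (11) and (12) give

$$|h\circ T|_w\le C\|DT\|_m\|\nabla h\circ T\|_m\le C|h|_w .\qquad∎$$

### B. Hölder continuity

Below the critical regularity, the worst-case loss is a fixed power, whichever kernel is used. The next result does not involve Assumption 3.1.

**Theorem 3.8.** Let $1\le r<1+d/2$ and $\alpha_*=2r/(d+2)$.

1) For every $\alpha\in(0,\alpha_*)$, there is a kernel that is $\alpha$-admissible for all $W\in C^r$ and $\tau<\tau_*$.

2) There is $W\in C^r$ for which no $\alpha$-admissible kernel exists, for any $\tau>0$ and any $\alpha\in(\alpha_*,1]$.

*Proof.* 1) Choose $s>1+d/2$ with $r':=\alpha s<r$, and let $w(\xi)=(1+|\xi|^2)^{-s}$. Then $H_w=H^s$ and (2) holds. Let $W_N$ be a smooth Fourier truncation of $W$ at frequency $N$. By the standard Jackson and Bernstein inequalities, $W_N$ is bounded in $C^r$, converges to $W$ in $C^1$, and satisfies

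$$\|W-W_N\|_\infty\le CN^{-r},\qquad\|W_N\|_{C^n}\le C_nN^{(n-r)_+},\qquad\|W_N\|_{H^s}\le CN^{s-r'}.$$

For large $N$, the maps $T=\mathrm{id}+\tau W_N*\mu$ are diffeomorphisms with $\det DT\ge c$. Functions in $C^{r-1}$ are multipliers of $H^p$ for $0\le p<r-1$. The induction in Step 3 of the preceding proof therefore bounds composition with $T$ on $H^{r'}$, uniformly in $N$ and $\mu$.

Fix an integer $n>s$. By the chain rule, the composition operator on $H^n$ has norm at most $CN^{n-r}$, since $\sum_i(n_i-r)_+\le n-r$ whenever $\sum_in_i\le n$. Interpolation gives the bound $CN^{s-r'}$ on $H^s$. By (5) and Lemma 2.3, the mean field map $f^N$ of $W_N$ is $CN^{s-r'}$-Lipschitz. Moreover, (2) gives $\gamma_w(f(\mu),f^N(\mu))\le CN^{-r}$. With $\varepsilon=\gamma_w(\mu,\nu)$, we obtain

$$\gamma_w(f(\mu),f(\nu))\le C(N^{s-r'}\varepsilon+N^{-r'}).$$

For small $\varepsilon>0$, the choice $N=\varepsilon^{-1/s}$ proves (3). For larger $\varepsilon$, (3) follows from boundedness of $\gamma_w$. Now apply Lemma 2.2.

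2) Let $O$ be the open ball with center $\mathbf e$ and radius $1/4$, and let $\varphi\in C_c^\infty(O)$ be nonzero with $0\le\varphi\le1$. Put

$$g_N(x)=\varphi(x)\cos(N|x|^2),\qquad W(-x)=\mathbf e\sum_{j\ge1}j^{-2}2^{-jr}g_{2^j}(x).$$

Since $\|g_N\|_{C^r}\le CN^r$, we have $W\in C^r$. The function $W$ vanishes on $O$ and on $O-O$. So for every probability measure $\nu$ concentrated on $O$,

$$f\big(\tfrac12(\delta_0+\nu)\big)=\tfrac12(\delta_{z(\nu)}+\nu),\qquad z(\nu)=\frac\tau2\int W(-y)\,d\nu(y).\tag{13}$$

Suppose that an $\alpha$-admissible kernel exists. Take $w$ from Lemma 2.2, and put $\omega(t)=\gamma_w(\delta_0,\delta_{t\mathbf e})$.

For large powers of two $N$, the function $\sigma_N=g_N-g_N(\cdot+\mathbf e/N)$ has mean zero and is supported in $O$. Integration by parts gives

$$\int g_N\sigma_N\,dx\to\frac12\int\varphi^2(1-\cos2x_1)\,dx>0,\qquad\Big|\int g_{N'}\sigma_N\,dx\Big|\le C_p(N+N')^{-p}$$

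for every $p$ and all powers of two $N'\ne N$. Let $\nu$ be uniform on $O$. For $\vartheta\in[0,1]$, the measure $\nu'=\nu+\frac\vartheta2\sigma_N\lambda$ is a probability measure, and

$$z(\nu')-z(\nu)=\vartheta t_N\mathbf e,\qquad t_N\asymp N^{-r}(\log N)^{-2}.$$

The Fourier transform of $e^{iN|x|^2}$ on $\mathbb R^d$ has constant modulus of order $N^{-d/2}$, so $|\widehat g_N|\le CN^{-d/2}$. Hence $\gamma_w(\nu,\nu')\le CN^{-d/2}\omega(1/N)$. By (3), (13) and the triangle inequality,

$$\omega(t)\le C\big(N^{-d/2}\omega(1/N)\big)^\alpha\qquad(0\le t\le t_N).\tag{14}$$

Let $a_*$ be the supremum of all $a\ge0$ with $\omega(t)=\mathcal O(t^a)$ as $t\downarrow0$. Then $a_*\le1$, because $\omega(t)\ge\sqrt{w(\mathbf e)}\,|e^{it}-1|$. Given such an $a$ and a small $t$, apply (14) with the largest power of two $N$ for which $t\le t_N$. This gives $\omega(t)=\mathcal O(t^{a'})$ for every $a'<\alpha(d/2+a)/r$. Therefore $ra_*\ge\alpha(d/2+a_*)$, and

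$$\alpha\le\frac{ra_*}{d/2+a_*}\le\frac{2r}{d+2}.\qquad∎$$

## IV. Application to Interaction Models

### A. Bounded confidence dynamics

Consider an unnormalized variant of the Hegselmann–Krause model [15], in which the influence of a neighbor decays to zero at distance $R$:

$$W(x)=-x\,\big(1-|x|^2/R^2\big)_+^p,\qquad x\in[-\pi,\pi)^d,\quad0<R<\pi/2,\quad p>0.\tag{15}$$

**Proposition 4.1.** For $\tau<1$, the system (1), (15) has an admissible kernel if and only if $p>(d+1)/2$. For $d\ge2$ and $\tau>1$, it has none.

*Proof.* The function $W$ is smooth near the origin. A period of $\theta\cdot W$, $\theta\ne0$, preserves its support, the closed ball of radius $R$, and must therefore be zero. So Assumption 3.1 holds.

Up to a constant factor, $W$ is the gradient of $(1-|x|^2/R^2)_+^{p+1}$. The Fourier transform of the latter is a constant multiple of $|\xi|^{-q}J_q(R|\xi|)$, where $J_q$ is the Bessel function of order $q=d/2+p+1$ [14, Chapter IV]. Its asymptotic expansion gives, for some phase $\phi_0$,

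$$|\widehat W(\xi)|=c\,|\xi|^{-(d+1)/2-p}\big(|\cos(R|\xi|-\phi_0)|+\mathcal O(|\xi|^{-1})\big).$$

If $\xi_1\ge|\xi|/2$, the arguments of the cosine at $\xi$ and $\xi+\mathbf e$ differ by a number in $[R/2,R]$, so the two cosines cannot both be small. The average of the squared cosine over $Z_j$ is therefore bounded below for large $j$, and $\|\Delta_jW\|_2\asymp2^{-j(p+1/2)}$. Thus $W\in B^{1+d/2}$ exactly when $p>(d+1)/2$.

For such $p$, all Jacobians $DW(x)$ are symmetric with $DW(x)\succeq-I$, and $DW(0)=-I$. Hence $\tau_*=1$, and Theorem 3.2 gives both assertions. ∎

For $p=1$, the interaction is Lipschitz continuous, yet no kernel is admissible in any dimension. For $p=2$ and $\tau<1$, a kernel exists in dimensions one and two, but not in dimension three.

### B. Systems outside Assumption 3.1

Two examples show that both parts of the assumption are needed in Theorem 3.2.

*Decoupled directions.* Let $d=2$ and $W(x)=(V(x_1),0)$, where $V\in B^{3/2}\setminus B^2$ is a function on the circle that is smooth near zero. Then $W\notin B^2$. Let $w_1$ be the weight constructed for $V$ in Theorem 3.2, and put $w(\xi)=w_1(\xi_1)w_1(\xi_2)$. This weight satisfies (2) and $|W|_w<\infty$. Composition with $T_\mu$ acts only on the first factor of $H_w=H_{w_1}\otimes H_{w_1}$, so it is uniformly bounded for small $\tau$. By (5) and Lemmas 2.2 and 2.3, $k_w$ is admissible.

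*Cancellation at the origin.* Let $d=1$ and $W(x)=\varphi(x)\,x\sin\log|x|$, where $\varphi$ is a smooth even cutoff, supported in $(-1,1)$ and equal to one near zero. Then $W$ is odd and Lipschitz, has no nonzero period, and is not $C^1$. Let $\tau\|W'\|_\infty<1$. The maps $T_\mu$ are uniformly bi-Lipschitz, so $v=h'\circ T_\mu$ satisfies $\|v\|_{H^1}\le C\|h'\|_{H^1}$. Since $W'$ is even,

$$(A_\mu h)'(y)=v(y)+\tau\int W'(y-x)\big(v(y)-v(x)\big)\,d\mu(x).$$

As $|W''(x)|\le C/|x|$, Hardy's inequality bounds the $H^1$ norm of the integrand, as a function of $y$, by $C\|v\|_{H^1}$ uniformly in $x$. By Lemmas 2.2 and 2.3, the kernel with weight $(1+\xi^2)^{-2}$ is admissible.

## V. Conclusion

For pairwise interactions on the torus that satisfy Assumption 3.1, we determined when the Lipschitz hypothesis of [1] can be met by a choice of kernel, apart from the cases listed in Remark 3.3. The exact regularity requirement is $W\in B^{1+d/2}_{2,1}$, and for $d\ge2$ there is also a sharp step size threshold. For the classes $C^r$ with $1\le r<1+d/2$, the worst-case critical Hölder exponent is $2r/(d+2)$. Our reduction to Fourier weights relies on translation symmetry, and the corresponding question for state spaces with boundary remains open.
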